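# Limits to the Benefit of Local Descent on Random Travelling Salesman Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much of the benefit predicted by Wallace's model of local descent is obtained on one of its own examples: the travelling salesman problem with $n$ cities, 2-opt moves, and independent edge lengths uniform on $1,\dots,L$. We prove that for $L\ge\sqrt n$, on almost every instance, random-order first-improvement descent from a random tour reaches a cost $t\ge L$ with probability at most $(t\ln^Cn/(L\sqrt n))^n$. The threshold $L\sqrt n$ is sharp up to logarithms. Secondly, for $\sqrt n\le L\le n$, the statistics averaged over this class satisfy every hypothesis of Wallace's descent theorem at starting costs up to $nL/\ln^3n$, and his recurrence predicts descent to cost $n+L\ln n$ in polynomially many steps. For $L=n$, target $n^\alpha$ and starting cost $n^\beta$, with $1<\alpha<\beta\le3/2$, the recurrence gives $(n!)^{2-\beta+o(1)}$ steps for local blind descent. On almost every instance the true expected number is $(n!)^{2-\alpha+o(1)}$, as for blind search.

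## 1 Introduction

### 1.1 Local descent and its model

Wallace [1] compares blind search, which samples solutions uniformly, with *local blind descent*. The latter samples until it finds a solution of cost at most $k$, descends from it, and begins again if it becomes stuck above a target $t$. His analysis uses two statistics: the distribution of costs, and the distribution of a neighbour's cost given the current cost. His Theorem 7 shows that, under a locality property called Full NSC and two side conditions, the number of descent steps computed from these statistics is at most that of blind search. His numerical examples suggest much larger savings, and a starting cost that should fall with the target.

The computation treats each point reached by descent as a typical point of its cost. The natural improvement is to drop this assumption and prove the savings for the algorithm itself. We show that this is impossible even for the random travelling salesman problems (TSPs) with which [1] illustrates Full NSC.

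Table 1 summarises the case $L=n$, $t=n^\alpha$, $k=n^\beta$, where $1<\alpha<3/2$. The class statistics satisfy Full NSC whenever $\beta<2$.

| Starting cost | Blind search | Recurrence of [1] | Actual local blind descent |
|---|---|---|---|
| $\alpha<\beta\le 3/2$ | $2-\alpha$ | $2-\beta$ | $2-\alpha$ |
| $3/2<\beta<2$ | $2-\alpha$ | $2-\beta$ | at least $7/2-\alpha-\beta$ |
| $\beta=2$ | $2-\alpha$ | polynomial | at least $3/2-\alpha$ |

*Table 1: An entry $\gamma$ means $(n!)^{\gamma+o(1)}$ expected steps.*

The intuition is as follows. A typical tour with edges of length about $\varepsilon L$ has about $n^2\varepsilon^2$ improving moves, so the model continues until $\varepsilon\approx1/n$. A real descent uses these moves up. Each move creates only $O(n)$ new pairs of tour edges, and hence about $n\varepsilon^2$ new improving moves. Below $\varepsilon\approx n^{-1/2}$ the supply is not renewed. The difficulty is to prove this for runs of any length, with failure probability below $1/n!$.

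### 1.2 Structure of the paper

Section 2 reviews related work and Section 3 gives the definitions. Section 4 calculates what the model predicts. Section 5 states what the algorithm achieves, and Section 6 concludes. The longer proofs are in two appendices.

## 2 Related Work

### 2.1 Locality

The property that neighbours have similar cost was developed by Wallace and Aleti [2] and Wallace [1, 3]. Their theorems about a single step, or about the model, are not contradicted here. Our results limit what can be inferred from them about a whole run.

### 2.2 Local descent with 2-opt

For lengths uniform on $[0,1]$, Engels and Manthey [4] proved that 2-opt has expected approximation ratio $O(\sqrt n)$ up to logarithms. Our Theorem 2(a) is a version of their bound. Manthey and van Rhijn [5] bound the expected number of local optima by $O(1.2098^n\sqrt{n!})$.

These results concern all local optima. Since the optimal tour is one of them, they cannot bound from below the cost at which a run ends. Theorem 2(b) does so, and shows that the ratio in [4] is tight up to logarithms even after $e^n$ restarts. We know of no earlier published bound of this kind.

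In the worst case 2-opt can be forced to make exponentially many moves [6]. The polynomial bounds for random instances [7, 8] rest on the observation that a small gain confines a random length to a short interval. We use this observation too, along with sprinkling and Janson's inequality from random graph theory [9].

## 3 Definitions

### 3.1 The problem class and the algorithm

Each edge $e$ of the complete graph on $n$ cities has an independent length $\ell(e)$, uniform on $\{1,\dots,L\}$. The cost of a tour is its total length. A *move* removes two non-adjacent tour edges and adds the two *new edges* that make a different tour. Its *gain* is the decrease in cost. Each tour has $N=n(n-3)/2$ moves. Throughout, $n$ is sufficiently large.

*Descent* evaluates the moves in a fresh uniformly random order, makes the first with positive gain, and repeats until there is none. A *step* is one evaluation.

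**Definition 1.** For a given instance, $q(k,t)$ is the probability that a uniformly random tour has cost at most $k$ and that descent from it ends at cost at most $t$.

Local blind descent samples $1/q(k,t)$ tours in expectation, so it takes at least this many steps.

### 3.2 Cost probabilities and neighbourhood weights

As in Section 5 of [1], we take statistics over the whole problem class.

- $p(j)$ is the probability that a tour has cost $j$, and $p^<(j)=\sum_{i<j}p(i)$. The modal cost is $k_{mod}$, and $blind(t)=1/p^<(t+1)$.
- $pn(j,i)$ is the probability that a neighbour has cost $i$, given that the tour has cost $j$. Also $pn^<(j)=\sum_{i<j}pn(j,i)$.
- The *neighbourhood weight* is
$$r(j,\delta)=\frac{pn(j,j-\delta)+pn(j,j+\delta)}{p(j-\delta)+p(j+\delta)},$$
with $0/0=0$. Its average over $\delta=1,\dots,k-t$ at $j=k$ is $\bar r(k,t)$.

**Definition 2.** *Full NSC($k$)* holds if, for all costs $j\le k$ and all $\delta\ge0$, the weight $r(j,\delta)$ is nonincreasing in $\delta$, is nonincreasing in $j$, and satisfies $pn(j,j-\delta)\ge r(j,\delta)p(j-\delta)$.

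This is slightly stronger than the definition in [1], which restricts $\delta$.

**Definition 3** ([1]). Put $nop(j)=(1-pn^<(j))^N$ and $imp(j)=\sum_{i=1}^N i(1-pn^<(j))^{i-1}pn^<(j)$. The predicted number of steps is
$$lbd(k,t)=blind(k)+\sum_{j\le k}\frac{p(j)}{p^<(k+1)}\,steps(j),$$
where $steps(j)=0$ for $j\le t$, and otherwise
$$steps(j)=nop(j)\,(N+lbd(k,t))+(1-nop(j))\Big(imp(j)+\sum_{i<j}\frac{pn(j,i)}{pn^<(j)}steps(i)\Big).$$

## 4 Calculating the predicted benefit

**Theorem 1 (Predicted benefit).** Assuming $\sqrt n\le L\le n$, it follows that:

(a) If $n\le t<k\le nL/\ln^3n$, the class statistics satisfy the three hypotheses of Theorem 7 of [1]:
$$\text{Full NSC}(k),\qquad k\le k_{mod},\qquad \bar r(k,t)\ge p^<(t+1)/p(t).$$

(b) If $n+L\ln n\le t<k\le nL$, then $lbd(k,t)\le2\,blind(k)+n^2L$.

Part (a) is proven in Appendix A.

*Proof of (b).* Subtract $1$ from every length, so that cost $j$ becomes $c=j-n$. Let $S\le 2L$ be the sum of the two removed lengths. By symmetry its conditional mean is $2c/n$. At least $\min(S,L)^2/2\ge S^2/8$ pairs of new lengths have sum below $S$. Hence
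$$pn^<(j)\ge \frac{c^2}{2n^2L^2}.$$
For $j>t$ this gives $nop(j)\le e^{-(\ln^2n)/5}$. Since $imp(j)\le1/pn^<(j)$, induction on $j$ gives
$$steps(j)\le\sum_{t<i\le j}\Big(\frac1{pn^<(i)}+nop(i)(N+lbd(k,t))\Big)\le\frac{3n^2L}{\ln n}+o(1)\,(N+lbd(k,t)).$$
Substitute this into the linear equation for $lbd(k,t)$. ∎

## 5 Local blind descent on a typical instance

### 5.1 The lower bound

**Theorem 2 (Actual benefit).** There is an absolute constant $C$ with the following property. Assuming $L\ge\sqrt n$, with probability $1-o(1)$, uniformly in $L$, the instance satisfies:

(a) Every local optimum has cost less than $L\sqrt n\ln n$.

(b) For all $L\le t\le k\le nL$,
$$q(k,t)\le\left(\frac{t}{nL}\cdot\max\Big(1,\frac{k}{L\sqrt n}\Big)\cdot\ln^Cn\right)^{n}.$$

The proof is in Appendix B. It applies equally to lengths uniform on the real interval $[0,L]$.

Taking $k=nL$ gives the bound in the abstract. In particular, the best of $e^n$ independent descents is very unlikely to cost less than $L\sqrt n/(e^2\ln^Cn)$.

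### 5.2 The effect of the starting cost

**Corollary 3.** Let $L=n$, $t=\lfloor n^\alpha\rfloor$ and $k=\lfloor n^\beta\rfloor$, for fixed $1<\alpha<3/2$ and $\alpha<\beta\le2$. Then Table 1 holds. Its entries for the two algorithms hold on a fraction $1-o(1)$ of the instances.

*Proof.* Over the class, a tour has cost at most $k$ with probability between $(\lfloor k/n\rfloor/L)^n$ and $(k/L)^n/n!$. So $blind(k)=(n!)^{2-\beta+o(1)}$, and Theorem 1(b) gives the recurrence column. The same estimate at $t$, with Markov's inequality, gives the lower bound for blind search on a typical instance.

Glebov and Krivelevich [10] proved that if $n\pi-\ln n-\ln\ln n\to\infty$, then the random graph $G(n,\pi)$ has $n!\,\pi^n(1+o(1))^n$ Hamilton cycles with probability $1-o(1)$. Applied to the edges of length at most $t/n$, this gives the upper bound for blind search.

Local blind descent samples no more tours than blind search, and spends polynomially many steps on each. So it obeys the same upper bound. Its lower bounds follow from Theorem 2(b). ∎

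## 6 Conclusion

For random TSPs with $L=n$, the class statistics satisfy Full NSC, and the recurrence of [1] predicts descent to cost $O(n\ln n)$. Actual descent stops near $n^{3/2}$. If the starting cost is also below $n^{3/2}$, the whole predicted saving in the exponent of $n!$ is lost. Smaller savings, by a factor $(\ln n)^{O(n)}$, are not excluded.

We have verified Full NSC for the class statistics, and not for each instance separately. For starting costs above $L\sqrt n$ we have not shown that the exponent in Theorem 2(b) is attained. Other pivoting rules, and moves of zero gain, are outside our analysis.

## Appendix A: Proof of Theorem 1(a)

Subtract $1$ from every length and index the statistics by the shifted cost $c\le c_0=nL/\ln^3n$. Let $S$ be the sum of the two removed lengths. The number of pairs of lengths with sum $s$ is $u(s)=\max(0,L-|s-L+1|)$. Therefore
$$pn(c,c\pm\delta)=E_c\,u(S\pm\delta)/L^2$$
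for either choice of sign. Both vanish when $\delta>2L-2$, so assume $\delta\le2L-2$.

**Removing the cap.** Given $c$, the tour's lengths form a uniform composition of $c$ into $n$ nonnegative parts below $L$. Without the cap there are $P(c)=\binom{c+n-1}{n-1}$ compositions; set $P(c)=0$ for $c<0$. A given part is at least $s$ with probability
$$P(c-s)/P(c)\le\big(c/(c+n-1)\big)^s. \tag{1}$$
For $c\le2c_0$ and $s\ge L/10$ this is $n^{-\omega(1)}$. Also $E_c\,u(S+\delta)\ge\Pr(S=0)\ge n^{-2}$.

Thus removing the cap changes $p$, $r$ and $E_c\,u(S+\delta)$ by relative errors $n^{-\omega(1)}$. Each comparison below has a relative margin $n^{-O(1)}$, so we drop such errors. In particular we may take $S\le L/5$, and $r(c,\delta)$ proportional to $A_c(\delta)/B_c(\delta)$, where
$$A_c(\delta)=E_c[u(S+\delta)+u(S-\delta)],\qquad B_c(\delta)=P(c+\delta)+P(c-\delta).$$
Writing $\sigma=E_cS=2c/n=o(L)$, we have
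$$E_c\,u(S+\delta)=\sigma+\delta+1\ \ (\delta\le L/3),\qquad E_c\,u(S+\delta)\ge L/4\ \ (L/3<\delta<L). \tag{2}$$

**The weight decreases with $\delta$.** Put $z=P(c-\delta)/P(c+\delta)$. By the form of $u$ and by (1),
$$A_c(\delta+1)-A_c(\delta)\le\Pr(S<\delta)\le1-z,$$
and the difference is at most $0$ for $\delta\ge L-1$. Also
$$B_c(\delta+1)-B_c(\delta)=(n-1)\Big(\frac{P(c+\delta)}{c+\delta+1}-\frac{P(c-\delta)}{c-\delta+n-1}\Big),$$
where the second term is absent if $\delta>c$. There are three cases.

- If $\delta=0$, then $A$ does not increase and $B$ does.
- If $1\le\delta\le L/3$, the relative increase of $A$ is at most $(1-z)/(\sigma+\delta+1)$. That of $B$ is at least $(n-1)(1-z)/(2(c+\delta+1))$. The latter is larger, because $1-z\ge1/n$ and
$$(n-1)(\sigma+\delta+1)-2(c+\delta+1)=(n-3)(\delta+1)-\sigma\ge n.$$
- If $\delta>L/3$, then $z=n^{-\omega(1)}$. The relative increase of $A$ is at most $4/L$, and that of $B$ is at least $(\ln^3n)/(4L)$.

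**The weight decreases with $c$.** Increase one part of a uniform composition of $c$, choosing a part of size $s$ with probability $(s+1)/(c+n)$. The result is a uniform composition of $c+1$. So $S$ increases by one with probability $(\sigma+2)/(c+n)$.

By (2), for $\delta<L$ both $A_c(\delta)$ and $E_c\,u(S+\delta)$ grow by a factor at most $1+6/(c+n)$. For $\delta\ge L$ they do not grow. Meanwhile $B_c(\delta)$ grows by a factor at least $1+(n-1)/(c+\delta+1)$, which is larger.

**The neighbourhood is unbiased.** The last condition of Definition 2 is trivial for $\delta=0$ and for $\delta>c$. Otherwise it is equivalent to
$$pn(c,c-\delta)/p(c-\delta)\ge pn(c,c+\delta)/p(c+\delta).$$
The costs of a tour and its neighbour are exchangeable, so the left side equals $pn(c-\delta,c)/p(c)$. We therefore need
$$\frac{E_c\,u(S+\delta)}{E_{c-\delta}\,u(S+\delta)}\le\frac{P(c+\delta)}{P(c)}.$$
The left side is at most $(1+6/n)^\delta$. The right side is at least $(1+(\ln^3n)/(3L))^\delta$, and $L\le n$.

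**The side conditions.** Return to unshifted costs. The distribution $p$ is symmetric and log-concave, so $k\le k_{mod}$ and $p^<(t+1)/p(t)\le t+1$. Finally $p(k-1)\le p(k+1)\le2^{-n}$, so $\bar r(k,t)\ge r(k,1)/k\ge2^nn^{-O(1)}$. ∎

## Appendix B: Proof of Theorem 2

The proof uses six lemmas. Lemmas 4 and 5 follow the run down to cost $L\sqrt n\ln n$. The rest of the run is cut into epochs. Lemmas 6 to 8 show that an epoch offers only about $n^{3/2}$ opportunities to insert a very short edge. Lemma 9 shows that there are few epochs.

### B.1 Conventions

Divide all lengths and costs by $L$. We write $A\lesssim B$ for $A=O(B)$, and $A\preceq B$ for $A\le B(\ln n)^{O(1)}$. All constants are absolute.

Let $b$ be the power of two in $[n^{-1/2},2n^{-1/2})$. Then $y/2\le\Pr(\ell(e)\le y)\le y$ for $b\le y\le1$. The *scale* of an edge is the least power of two $x\ge2b$ with $\ell(e)\le x$. The scale of a move is that of its longer removed edge, with ties broken by a fixed rule.

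If a move removes $g,h$ and adds $e,e'$, the *threshold* of $e$ is
$$\theta=\ell(g)+\ell(h)-\ell(e').$$
The gain is $\theta-\ell(e)$. In a move of scale $x$, a positive threshold for $e$ requires $\ell(e')<2x$.

We generate the descent by an infinite sequence of *tests*. Orient the tour by a fixed rule that ignores lengths, pick two distinct cities at random, and choose the edges leaving them. If these edges are non-adjacent, test their move and make it if its gain is positive. This gives the correct law for the sequence of tours. The sequence $\omega$ of city pairs is independent of the lengths.

Given that $g=vv'$ is chosen, its *partner* is uniform among the other $n-1$ tour edges. The new edges have the form $vu$ and $v'u'$. Distinct partners give distinct $u$ and distinct $u'$.

Lemma 4 defines typical instances. A statement holds *nearly surely* if the joint probability that the instance is typical and the statement fails is $\exp(-\Omega(n\ln^2n))$. We use two tools.

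**(M) Counts and conditional means.** Let $Z_i\ge0$ be adapted and bounded by a constant, with conditional means $\mu_i$. Nearly surely, for all $j$,
$$\sum_{i\le j}Z_i\le2\sum_{i\le j}\mu_i+n\ln^2n,\qquad\sum_{i\le j}\mu_i\le2\sum_{i\le j}Z_i+n\ln^2n.$$
Indeed, after scaling to $Z_i\le1$, both $\exp\sum(Z_i-(e-1)\mu_i)$ and $\exp\sum((1-1/e)\mu_i-Z_i)$ are supermartingales. Unless stated otherwise, we condition on the whole instance and the previous tests.

**(H) Hidden lengths.** Suppose the starting tour is independent of the lengths. Reveal only its lengths, the tests, their outcomes, and the lengths of edges as they enter the tour. Call the other edges *hidden*.

A failed test still fails if a hidden length is increased. So, given this history, the next chosen pair and all other lengths, a hidden length is uniform on a final segment of $\{1/L,\dots,1\}$. It is therefore at most $z$ with probability at most $z$, and equals any given value in $(0,1/2]$ with probability at most $2/L$. A move that has been tested before cannot insert a hidden edge.

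### B.2 Typical instances and the early tests

Put $f_0=\sqrt n\ln n$.

**Lemma 4 (Typical instances).** With probability $1-o(1)$ the instance is *typical*, meaning:

(T1) At every city, any interval of width $z\ge b$ contains the lengths of $O(nz)$ edges. For each power of two $y\in[b,1]$, at least $ny/4$ edges at that city have length at most $y$.

(T2) For all sets $A,B$ of cities and every scale $x$, the number of pairs $(v,u)\in A\times B$ with $\ell(vu)\le2x$ is $O(x|A||B|+(|A|+|B|)\ln n)$.

(T3) Every tour of cost $f\ge f_0$ has $\Omega(f^2)$ moves with gain at least $f/(4n)$.

*Proof.* For (T1), apply Chernoff's bound at each city to the intervals $(jb,(j+1)b]$ and $(0,y]$. For (T2), a binomial variable is at least $s$ with probability at most $2^{-s}$ once $s$ is six times its mean. There are at most $n^{|A|+|B|}$ pairs of sets of given sizes.

For (T3), fix a tour and its lengths. Its edges $g$ with $\ell(g)\ge f/(2n)$ carry at least half its cost, so their squared lengths sum to at least $f^2/(4n)$. A move removing such a $g$ has the required gain if both new edges have length at most $\ell(g)/4$. This has probability at least $\ell(g)^2/64$, so the expected number of such moves is $\Omega(f^2)$.

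Each move shares a new edge with at most two others. The moves therefore split into three classes, with independence inside each. Chernoff's bound for the best class gives failure probability $\exp(-\Omega(n\ln^2n))$, which we sum over all tours. ∎

Property (T3) proves Theorem 2(a).

**Lemma 5 (Early tests).** Nearly surely, over all tests made while the cost exceeds $f_0$, the sum of the scales plus the number of positive thresholds is $\preceq n^{3/2}$.

*Proof.* Consider the tests made at costs in $(F/2,F]$, where $F=2^jf_0$ and $j\ge1$. By (T3), each gains at least $F/(8n)$ with probability $\Omega(F^2/n^2)$. This can happen at most $8n$ times, so by (M) there are $\preceq n^3/F^2$ such tests.

By (T1), an edge of scale $x$ is the longer edge of $O(nx)$ current moves with a positive threshold. The scales of the tour edges sum to $O(F)$. So each test contributes $O(F/n)$ in conditional mean. By (M) the total is $\preceq n^2/F+n\preceq n^{3/2}$. Now sum over $j$. ∎

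### B.3 Epochs

For each power of two $y\in[b,1/4]$, put
$$M_y=n^{5/4}y^{1/2}\ln^3n\ \ge\ n\ln^3n .$$
Fix a starting tour, independently of the lengths. Let $G$ be the set of edges that have so far been in the tour. The *epoch* ends as soon as, for some $y$, more than $M_y$ edges of $G$ have length at most $y$. Thus there are never more than $M_y+2$ such edges. The epoch may never end. Lemmas 6 to 9 concern this one epoch.

For each $y$ we define two growing sets.

- $X_y$ is the set of edges that have had a threshold greater than $y$.
- $\Gamma_y$ is a set of moves. An edge is *saturated* if it is a new edge of $1/y$ moves in $\Gamma_y$. A tested move joins $\Gamma_y$ if it removes an edge of scale $4y$ and neither of its new edges is saturated.

**Lemma 6 (Sprinkling).** Nearly surely, $|X_y|\lesssim M_y/y$ and $|\Gamma_y|\lesssim M_y/y^2$.

*Proof.* Let $Q(s)=\Pr(\ell(e)>s)$. Independently for each edge, write $\ell=\min(\ell',\ell'')$, where $\ell',\ell''$ are independent and
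$$\Pr(\ell''>s)=\sqrt{Q(\min(s,y))},\qquad\Pr(\ell'>s)=Q(s)/\Pr(\ell''>s).$$
So $\ell''$ is either at most $y$ or infinite. Call the edge *marked* in the first case. Marks are independent of $(\ell',\omega)$ and have probability $\pi\in[y/4,y]$.

Given $(\ell,\omega)$, the events $\ell'(e)=\ell(e)$ are independent. Each is certain if $\ell(e)>y$, and otherwise has probability at least $1/2$ by symmetry. Let $\mathcal A$ be the event that $\ell'=\ell$ on the final set $G$. Then
$$\Pr(\mathcal A\mid\ell,\omega)\ge2^{-M_y-2}. \tag{3}$$
On $\mathcal A$ the epochs for $\ell$ and $\ell'$ coincide. Successful tests use only edges of $G$, and failed tests still fail because $\ell'\ge\ell$.

Let $X'$ be the set $X_y$ computed from $(\ell',\omega)$. On $\mathcal A$ we have $X'\subseteq X_y$. An edge of $X_y$ lies in $X'$ if the other new edge in a witnessing test has $\ell'=\ell$. Given $(\ell,\omega)$ and $\mathcal A$, this has probability at least $1/2$. Hence $|X'|\ge|X_y|/4$ with conditional probability at least $1/3$.

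On $\mathcal A$, every marked edge of $X'$ is inserted and has length at most $y$, so there are at most $M_y+2$ of them. For a large constant $K$, (3) and Chernoff's bound for the marks now give
$$\tfrac13\,2^{-M_y-2}\Pr(|X_y|\ge KM_y/y)\le e^{-\Omega(KM_y)}.$$
This proves the first claim.

For the second, compute $\Gamma_y$ and $G$ from $(\ell',\omega)$. Delete the at most $(M_y+2)/y$ moves with a new edge that lies in $G$ and has length at most $y$. On $\mathcal A$, no remaining move has both new edges marked. Such a move would succeed, since it removes an edge longer than $2y$, and so it would have been deleted.

Given $(\ell',\omega)$, let $\mu$ be the expected number of remaining moves with both new edges marked. Janson's inequality [9] bounds the probability that there are none by $\exp(-\mu^2/(2D))$. Here $D$ sums the joint probabilities over ordered pairs of moves, equal or not, that share a new edge. At most two moves have the same pair of new edges, so $D\le(2+2\pi/y)\mu\le4\mu$. Therefore
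$$2^{-M_y-2}\Pr(|\Gamma_y|\ge KM_y/y^2)\le e^{-\Omega(KM_y)}.\qquad∎$$

An edge is *young* while it has been chosen fewer than $n/10$ times in the epoch, and *old* afterwards. Let $n\tau(g)$ be the number of tests that choose $g$ while it is young. Thus $\tau(g)\le1$, and $\tau(g)\ge1/10$ if $g$ becomes old.

**Lemma 7 (Young edges).** Nearly surely, for every scale $x$,
$$\sum_{g\text{ of scale }x}\tau(g)\preceq\sqrt n/x .$$

*Proof.* For $x=2b$, the set $G$ has only $\preceq n$ edges of scale $x$. Otherwise put $y=x/4$. Call a city *heavy* once it meets at least $n/10$ saturated edges, and *worn* once it meets at least $ny/10$ edges of $X_y$. There are at most $2y|\Gamma_y|$ saturated edges. By Lemma 6, the final sets $H$ and $U$ of heavy and worn cities satisfy
$$|H|\lesssim M_y/(ny),\qquad|U|\lesssim M_y/(ny^2).$$
Suppose a young edge $g=vv'$ of scale $x$ is chosen. At least one of three cases applies.

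*Neither end is heavy.* Fewer than $n/10$ partners give a move already in $\Gamma_y$, and fewer than $2n/10$ give a saturated new edge. So $\Gamma_y$ grows with probability at least $1/2$. By (M) and Lemma 6, this case occurs $O(M_y/y^2)$ times.

*Some end, say $v$, is not worn.* By (T1), at least $ny/4-3$ partners have $\ell(v'u')\le y$. Each gives $vu$ a threshold greater than $y$, and fewer than $ny/10$ of these edges are already in $X_y$. So $X_y$ grows with probability $\Omega(y)$. This case also occurs $O(M_y/y^2)$ times.

*The edge joins $H$ to $U$.* By (T2), the number of such edges is
$$\preceq x|H||U|+|H|+|U|\preceq\frac{M_y^2}{n^2y^2}+\frac{M_y}{ny^2}.$$
Each has $\tau\le1$.

The last display therefore bounds the whole sum. Both its terms are $\preceq\sqrt n/y$, since $y\ge n^{-1/2}$. ∎

Consider the distinct moves tested in the epoch. Let $W$ be the sum of their scales, and let $R(z)$ be the number of their thresholds that lie in $(0,z]$.

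**Lemma 8 (Small thresholds).** Nearly surely, $W\preceq n^{3/2}$, and $R(z)\preceq n^2z$ for every power of two $z\in[b,1/2]$.

*Proof.* Suppose that before each test some partners of each tour edge $g$ are declared special, and that $g$ never has more than $m(g)$ special partners at once. The bound $m(g)$ may depend on the whole epoch. Nearly surely, the number of tests in which a young edge meets a special partner is
$$\lesssim n\ln^2n+\sum_g\tau(g)m(g). \tag{4}$$
To see this, credit each chosen young edge with the current fraction of its partners that are special. The credits have the same conditional mean as the number of such meetings, so (4) follows by applying (M) twice.

Classify each move by its first test. Let $g$ be its longer removed edge, of scale $x$, and let $h$ be the other. It suffices to treat one scale.

*The edge $g$ is young.* By Lemma 7 there are $\preceq n^{3/2}/x$ such tests, contributing $\preceq n^{3/2}$ to $W$. By (T1), only $O(nx)$ partners no longer than $g$ give a positive threshold. By (4), the contribution to $R(z)$ is $\preceq n^{3/2}$.

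*The edge $g$ is old.* Let $O_x$ be the set of edges of scale $x$ that become old. Lemma 7 gives $|O_x|\preceq\sqrt n/x$ and $\sum_h\tau(h)\preceq n$. We count moves with young $h$ by (4). Moves with old $h$ are counted directly, using $\tau(h)\ge1/10$ and the fact that two removed edges admit at most two moves. Either way there are $\preceq n+n|O_x|$ moves, contributing $\preceq n^{3/2}$ to $W$.

In the same way, the contribution to $R(z)$ is $\lesssim n\ln^2n+\sum_{\ell(h)\le x}\tau(h)m(h)$. Here $m(h)$ counts the triples $(g,v,u)$ with $g\in O_x$, $v$ an end of $g$, $u\ne v$ an end of $h$, and
$$0<\ell(g)+\ell(h)-\ell(vu)\le z .$$
Given $h,u,v$, this requires $\ell(vu)\le2x$ and confines $\ell(g)$ to an interval of width $z$.

Let $\phi(v)$ be the largest number of edges of $O_x$ at $v$ with lengths in one such interval. Let $\psi(u)$ be the sum of $\tau(h)$ over edges $h$ at $u$ with $\ell(h)\le x$. By (T1) and the bounds above,
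$$\|\phi\|_1\preceq\sqrt n/x,\quad\|\phi\|_\infty\lesssim nz,\quad\|\psi\|_1\preceq n,\quad\|\psi\|_\infty\lesssim nx .$$
Apply (T2) to the sets $\{\phi>s\}$ and $\{\psi>s'\}$, and integrate over $0<s<\|\phi\|_\infty$ and $0<s'<\|\psi\|_\infty$. This gives
$$\sum_{\ell(vu)\le2x}\phi(v)\psi(u)\preceq x\|\phi\|_1\|\psi\|_1+\|\phi\|_1\|\psi\|_\infty+\|\phi\|_\infty\|\psi\|_1\preceq n^{3/2}+n^2z .$$
The left side bounds $\sum\tau(h)m(h)$, and $n^{3/2}\le n^2z$. ∎

**Lemma 9 (Gain per epoch).** There is a constant $A$ such that, nearly surely, if the epoch ends then its total gain is at least $\sqrt n/\ln^An$.

*Proof.* For each $y$ put $\Delta=M_y/(n^2y\ln^An)$. For $A\ge3$ we have $\Delta\le b\le y$. We count the hidden edges $e$ of length at most $y$ that are inserted with gain at most $\Delta$, conditioning as in (H).

Such an insertion needs a move not tested before, and a threshold in $(0,2y]$. Given the threshold, it confines $\ell(e)$ to at most $\Delta L$ values, which have total probability at most $2\Delta$. If the other new edge is hidden, the threshold is positive with probability at most $2x$, where $x$ is the scale of the move. Otherwise the threshold is known.

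So the conditional means sum to at most $2\Delta(4W+R(2y))$. By Lemma 8 this is $o(M_y)$ for large $A$. By (M), so is the count.

If the epoch ends because of $y$, more than $M_y-n$ hidden edges of length at most $y$ have been inserted. Each move inserts at most two. Hence at least $M_y/3$ moves have gain above $\Delta$, and $M_y\Delta/3\ge\sqrt n/\ln^An$. ∎

### B.4 Proof of Theorem 2(b)

**Joining the epochs.** Start from a uniformly random tour. Once the cost is at most $f_0$, divide the run into consecutive epochs, resetting $G$ and all counts each time.

Given the instance, an epoch depends on the past only through its starting tour. Summing the failure probabilities of Lemmas 6 to 9 over all starting tours still gives $\exp(-\Omega(n\ln^2n))$. So, nearly surely, these lemmas hold for each of the first $\ln^{A+1}n+1$ epochs. By Lemma 9 there are then no further epochs.

**Charging the tests.** Now use (H) over the whole run. Give a test *charge* zero unless it tests a move for the first time. In that case, if the move has scale $x$, charge $5x$. Add one for each hidden new edge $e$ such that

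- the other new edge is revealed, and the threshold of $e$ is positive; and
- no earlier test gave $e$ a threshold above $b$ with the other new edge already revealed.

The charge is known before the outcome of the test. An epoch has total charge at most $5W+R(b)+|X_b|$. By Lemmas 5, 6 and 8, the total charge of the run is nearly surely at most $R_0=n^{3/2}\ln^{C_0}n$, for a constant $C_0\ge0$.

**Counting very short edges.** In the present units $1\le t\le k\le n$. Put
$$a=\frac{t\ln n}{n},\qquad\rho=\frac{aR_0}{n},$$
and suppose first that $\rho\le1$. Then $a\le a/\rho=n/R_0\le b$. Let $J$ count the hidden edges of length at most $a$ that are inserted.

Consider the first test of a move of scale $x$. If both new edges are hidden, (H) shows that each is counted with probability at most $2xa$, and both with probability at most $a^2$. If only one is hidden, it is counted with probability at most $a$. It cannot be counted unless it is charged, since a failed test with threshold above $b$ shows that its length exceeds $a$. As $a/\rho\le x$, the increment $J'$ of $J$ satisfies
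$$E[\rho^{-J'}\mid\text{history}]\le1+(a/\rho)\cdot\text{charge}.$$
So $\rho^{-J}\exp(-(n/R_0)\cdot\text{total charge})$ is a supermartingale. Given the lengths of the starting tour, for every real $j$,
$$\Pr(J\ge j,\ \text{total charge}\le R_0)\le e^n\rho^{\,j}. \tag{5}$$

**Including the start.** A sum of $m$ independent lengths is at most $k$ with probability at most $k^m/m!\le e^n(k/n)^m$. So the probability that the starting tour has cost at most $k$, and exactly $i$ edges of length at most $a$, is at most
$$(2e)^na^i(k/n)^{n-i}.$$
A tour of cost at most $t$ has at most $n/\ln n$ edges longer than $a$. Reaching one therefore requires $J\ge n-i-n/\ln n$. Since $\rho\ge n^{-1/2}$, we have $\rho^{-n/\ln n}\le e^n$. By (5),
$$E[q(k,t);\ \text{typical}]\le e^{O(n)}\sum_{i=0}^na^i(k\rho/n)^{n-i}+e^{-\Omega(n\ln^2n)}\le e^{O(n)}\big(a\max(1,kR_0/n^2)\big)^n .$$
If $\rho>1$, the same bound follows from $E\,q(k,t)\le(ek/n)^n$.

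Finally, apply Markov's inequality, with a factor $2^n$, to the $O(\ln^2n)$ pairs in which each of $k,t$ is a power of two or equals $n$. The function $q$ is increasing in both arguments, so other pairs cost at most a further factor $4^n$. Substituting for $a$ and $R_0$, and restoring the unit $L$, gives Theorem 2(b). ∎
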